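# A Short Proof of Asymptotic Social Optimality in Dynamic Collective Choice

Claude

*Autonomous unpublished manuscript*

**Abstract.** Salhab, Le Ny and Malhamé studied a large population of agents with linear dynamics that cooperatively choose among finitely many destinations. Their main theorem says that the decentralized strategies attached to a mean field fixed point attain the optimal social cost per agent in the large population limit. We give a short proof. The assumptions are theirs: the coupling matrix is positive semidefinite, the parameters lie in a compact set, the initial states have bounded empirical second moments, and their limiting law gives no mass to quadrics. We state their asymptotic independence of initial states and parameters as convergence of the joint empirical law, and we show that convergence of the marginals alone is not enough. Completing one square bounds the optimality gap by a constant times the squared distance between the population average and the fixed point. Pointwise convergence of this average then finishes the proof, with no estimate on competing strategies.

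**Index Terms.** Collective choice, mean field games, social optimum, weak duality.

## I. Introduction

Discrete choice theory describes how an individual selects one of finitely many alternatives [2], possibly under the influence of its peers [3]. In the dynamic models of Salhab, Le Ny and Malhamé, the alternatives are destination points and the influence acts through the average state of the group. The agents compete in [4]. In [1] they cooperate, as would a swarm of robots deployed by a single planner.

With $N$ agents and $l$ destinations, the planner faces $l^N$ possible assignments. Following the mean field approach of Huang, Caines and Malhamé [5], the authors of [1] let each agent respond instead to a single path, which an infinite population would reproduce as its mean. Their main result [1, Theorem 6] is that the resulting loss per agent tends to zero. Their proof first establishes uniform convergence of the population average. It then bounds the states and controls of every profile that performs at least as well as the decentralized one. Finally, it expands two cost functionals around the decentralized profile and estimates the remaining cross term.

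This note gives a simpler proof of that theorem, in the setting of Section II and under Assumptions 1–3 below, which are Assumptions 2, 3 and 5 of [1]. We expand around the mean field path instead of the decentralized profile. The social cost per agent is then, exactly, a decoupled cost plus one nonnegative square. The decentralized profile minimizes the decoupled cost, so its loss is at most its own square. The cross term disappears, and so do the a priori bounds needed to control it. Pointwise convergence of the average suffices to make the square vanish. No result of [1] or [4] is used. As in [1, Theorem 6], the fixed point is given, and its existence is a separate question.

The ingredients have precedents. The strategies, and the observation that their discontinuities lie on quadrics, come from [1], [4]. Our lower bound is an instance of weak Lagrangian duality, whose use for large nonconvex sums goes back at least to Aubin and Ekeland [6]. Li, Zhang and Zhao [7] use duality to relate mean field equilibria to welfare optimization. The closest general arguments are those of Séguret et al. [8], Bonnans et al. [9], and Liu and Pfeiffer [10], who linearize a convex function of the population average. They assume bounded individual contributions, so their results do not apply directly here. Toumi, Malhamé and Le Ny [11] use optimal transport for a related model with congestion, identical dynamics and compactly supported initial states. The only earlier proof of [1, Theorem 6] that we know is the original one.

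Section II recalls the model. Section III defines the strategies and proves the theorem. Section IV gives an example on the role of independence, and Section V concludes.

## II. Mathematical Model

Agent $i\in\{1,\dots,N\}$ has a state $x_i\in\mathbb R^n$ and a control $u_i\in U=L_2([0,T],\mathbb R^m)$, with
$$\dot x_i=A_ix_i+B_iu_i,\qquad x_i(0)=x_i^0 .$$
Let $x^{(N)}=\frac1N\sum_i x_i$. The social cost of a profile $u\in U^N$ is
$$J_{soc}(u)=\sum_{i=1}^N\left[\int_0^T\Big\{\frac q2\|x_i-Zx^{(N)}\|^2+\frac{r_i}2\|u_i\|^2\Big\}dt+\min_{1\le j\le l}\frac{M_{ij}}2\|x_i(T)-p_j\|^2\right].\tag{1}$$
Here $q>0$, $Z\in\mathbb R^{n\times n}$, and $p_1,\dots,p_l\in\mathbb R^n$ are the destinations. The parameters $\theta_i=(A_i,B_i,r_i,M_{i1},\dots,M_{il})$ belong to a compact set $\Theta$ of tuples $\theta=(A,B,r,M_1,\dots,M_l)$ with $r,M_j>0$. Define the symmetric coupling matrix and its quadratic form on paths by
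$$L=Z^\top Z-Z-Z^\top,\qquad Q(y)=\frac q2\int_0^T y^\top Ly\,dt .$$

We call $z_i=(x_i^0,\theta_i)$ the *type* of agent $i$. As in [1], the limiting population has independent initial state and parameter, with laws $\mathbb P_0$ and $\mathbb P_\theta$. Precisely,
$$\mathbb P^N:=\frac1N\sum_{i=1}^N\delta_{z_i}\ \longrightarrow\ \mathbb P:=\mathbb P_0\times\mathbb P_\theta\quad\text{weakly on }\mathbb R^n\times\Theta.\tag{2}$$
Section IV compares (2) with the wording of [1].

## III. Decentralized Social Optimum

### A. Mean Field Equation System

This subsection defines the strategies of [1]. Given a continuous path $\bar x$, a generic agent of type $z=(x^0,\theta)$, with $\dot x=Ax+Bu$ and $x(0)=x^0$, minimizes
$$J(u,z)=\int_0^T\Big\{\frac q2\|x\|^2+q\,\bar x^\top Lx+\frac r2\|u\|^2\Big\}dt+\min_{1\le j\le l}\frac{M_j}2\|x(T)-p_j\|^2.\tag{3}$$
Thus $J=\min_jJ^j$, where $J^j$ is the linear quadratic regulator cost with destination $p_j$. Put $S=BB^\top/r$, and let $(\Gamma_j,\beta_j,\delta_j)$ solve
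$$\dot\Gamma=\Gamma S\Gamma-\Gamma A-A^\top\Gamma-qI,\qquad \dot\beta=(\Gamma S-A^\top)\beta-qL\bar x,\qquad \dot\delta=\tfrac12\beta^\top S\beta,\tag{4}$$
with value $(M_jI,\,-M_jp_j,\,\frac12M_j\|p_j\|^2)$ at time $T$. Since the weights are positive, the Riccati equation has a unique symmetric solution on $[0,T]$ [12]. Differentiating $\frac12x^\top\Gamma_jx+\beta_j^\top x+\delta_j$ along a trajectory gives the usual identity
$$J^j(u,z)=V_j(z)+\frac r2\int_0^T\Big\|u+\frac1rB^\top(\Gamma_jx+\beta_j)\Big\|^2dt,$$
where
$$V_j(z)=\tfrac12(x^0)^\top\Gamma_j(0)x^0+\beta_j(0)^\top x^0+\delta_j(0).$$
So $J^j$ has minimum $V_j(z)$, attained by the feedback $u=-\frac1rB^\top(\Gamma_jx+\beta_j)$. Let $y_j(t,z)$ be the resulting trajectory.

By continuous dependence of solutions of differential equations on parameters [13], $V_j$ and $y_j$ are continuous. Moreover, $y_j$ is affine in $x^0$, with coefficients continuous on the compact set $[0,T]\times\Theta$. Hence there is a constant $K$ such that
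$$\|y_j(t,z)\|\le K(1+\|x^0\|)\qquad\text{for all }j,\ t,\ z.\tag{5}$$

The decentralized strategy $\hat u(\cdot,z)$ applies the feedback of an index $j$ that minimizes $V_j(z)$. Ties go to the smallest index, as in [4]. By construction, $\hat u(\cdot,z)$ minimizes $J(\cdot,z)$ over $U$. Its trajectory $\hat x(t,z)$ is Borel measurable and satisfies the bound (5). The path $\bar x$ is a *fixed point* if
$$\bar x(t)=\int\hat x(t,z)\,d\mathbb P(z),\qquad 0\le t\le T.\tag{6}$$

From now on, $\bar x$ is any fixed point. Let $\hat u^{(N)}$ be the profile in which agent $i$ uses $\hat u(\cdot,z_i)$. Its average state is
$$\hat x^{(N)}(t)=\frac1N\sum_{i=1}^N\hat x(t,z_i)=\int\hat x(t,z)\,d\mathbb P^N(z).\tag{7}$$

### B. Asymptotic Social Optimum

**Assumption 1.** The matrix $L$ is positive semidefinite.

**Assumption 2.** Every quadric, that is, every zero set of a nonconstant polynomial of degree at most two, is $\mathbb P_0$-null.

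**Assumption 3.** There is a constant $C$ with $\frac1N\sum_{i=1}^N\|x_i^0\|^2\le C$ for every $N$.

We use one textbook fact on weak convergence [14, Theorems 2.7 and 3.5].

> **(W)** Let probability measures $\mu_N$ on a metric space converge weakly to $\mu$, and let $f$ be a real Borel function that is continuous at $\mu$-almost every point. If $f$ is uniformly integrable with respect to the $\mu_N$, in particular if $\sup_N\int f^2d\mu_N<\infty$, then $\int f\,d\mu_N\to\int f\,d\mu$.

**Lemma 1.** *Under (2) and Assumptions 2 and 3, every fixed point $\bar x$ satisfies $Q(\hat x^{(N)}-\bar x)\to0$.*

*Proof.* Fix $\theta$ and two indices $j,k$. The equations (4) do not involve the index. So if $(\Gamma_j,\beta_j)$ and $(\Gamma_k,\beta_k)$ agree at time $0$, they agree on $[0,T]$ by uniqueness and give the same feedback. Otherwise $\{x^0:V_j(x^0,\theta)=V_k(x^0,\theta)\}$ is a quadric. Hence, for $\mathbb P_0$-almost every $x^0$, all minimizing indices at $z=(x^0,\theta)$ give the same trajectory.

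At such a $z$, the map $\hat x(t,\cdot)$ is continuous jointly in $(x^0,\theta)$. Indeed, each $y_j$ is continuous, and an index that is not minimizing at $z$ is not minimizing near $z$. The discontinuity set of $\hat x(t,\cdot)$, which is Borel, is therefore $\mathbb P$-null by Fubini's theorem.

By (5) and Assumption 3, (W) applies to each coordinate of $\hat x(t,\cdot)$. With (6) and (7), it gives $\hat x^{(N)}(t)\to\bar x(t)$ for each $t$. Since $\|\hat x^{(N)}(t)\|\le K(1+\sqrt C)$, bounded convergence on $[0,T]$ proves the lemma. ∎

The next statement is [1, Theorem 6], together with a bound valid for each $N$.

**Theorem 2.** *Suppose that (2) and Assumptions 1–3 hold, and let $\bar x$ be any fixed point. Then the optimality gap*
$$\varepsilon_N=\frac1NJ_{soc}(\hat u^{(N)})-\inf_{u\in U^N}\frac1NJ_{soc}(u)$$
*satisfies*
$$0\le\varepsilon_N\le Q(\hat x^{(N)}-\bar x),\tag{8}$$
*and $\varepsilon_N\to0$ as $N\to\infty$.*

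*Proof.* For every profile $u\in U^N$ and at every time,
$$\begin{aligned}\frac1N\sum_i\|x_i-Zx^{(N)}\|^2&=\frac1N\sum_i\|x_i\|^2+(x^{(N)})^\top Lx^{(N)}\\&=\frac1N\sum_i\big(\|x_i\|^2+2\bar x^\top Lx_i\big)-\bar x^\top L\bar x+(x^{(N)}-\bar x)^\top L(x^{(N)}-\bar x).\end{aligned}$$
Inserting this in (1) and using (3), we obtain
$$\frac1NJ_{soc}(u)=\Big[\frac1N\sum_{i=1}^NJ(u_i,z_i)-Q(\bar x)\Big]+Q(x^{(N)}-\bar x).\tag{9}$$
The profile $\hat u^{(N)}$ minimizes the bracket, term by term. Call the minimum $D_N$. Since $Q\ge0$ by Assumption 1, every profile costs at least $D_N$ per agent. The profile $\hat u^{(N)}$ costs exactly $D_N+Q(\hat x^{(N)}-\bar x)$ per agent. This proves (8), and Lemma 1 gives the limit. ∎

**Remark 1 (Comparison with the original proof).** The three expansions [1, (26)–(28)] leave the error term
$$q\int_0^T(\hat x^{(N)}-\bar x)^\top L\,(x^{(N)}-\hat x^{(N)})\,dt .$$
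It has no sign and depends on the competing profile. This is why [1] needs bounds, uniform in $N$, on the social cost per agent and on the states and controls of both profiles. In (9), the only term that couples the agents is nonnegative and can be dropped for the competitor. Lemma 1 keeps the null set idea of [1, Lemma 5]. It dispenses with the explicit trajectory formula, the almost sure representation, the Lipschitz estimate taken from [4], and the passage to uniform convergence.

**Remark 2 (Two consequences).** The proof uses Assumption 3 only for uniform integrability and for a bound on first moments. Theorem 2 therefore remains true if that assumption is weakened to uniform integrability of $\|x^0\|$ with respect to the $\mathbb P^N$.

Also, (8) uses only Assumption 1. Suppose that this assumption holds, that $\bar x$ is a fixed point, and that the types are drawn independently from $\mathbb P$ with $\int\|x^0\|^2d\mathbb P_0<\infty$. The paths $\hat x(\cdot,z_i)-\bar x$ are then independent and centered, so
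$$\mathbb E\,\varepsilon_N\le\frac1N\int Q\big(\hat x(\cdot,z)-\bar x\big)\,d\mathbb P(z).$$
The integral is finite by (5). This variance computation is the one behind the $O(1/N)$ bounds of [8, Theorem 2.8] and [9, Proposition 2.6].

## IV. An Example on the Independence Condition

In [1], the limiting initial state and parameter are declared independent, but weak convergence is written only for the marginals $\mathbb P_0^N$ and $\mathbb P_\theta^N$. Independence enters the proof through [1, (22)], which writes $\hat x^{(N)}$ as an integral against $\mathbb P_0^N\times\mathbb P_\theta^N$. That identity does not hold for every population. If it is taken as a hypothesis, our proof applies unchanged with $\mathbb P_0^N\times\mathbb P_\theta^N$ in place of $\mathbb P^N$ in Lemma 1, because this product converges weakly to $\mathbb P$ [14, Theorem 2.8]. Both readings are thus covered. With marginal convergence alone, the conclusion is false, as we now show.

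Take $n=m=l=1$, $p_1=0$, $A_i=0$, $T=q=r_i=M_{i1}=1$ and $Z=-1$, so that $L=3$. Let $(x_i^0)$ be an equidistributed sequence in $[-1,1]$. Set $B_i=1$ if $x_i^0>0$, and $B_i=0$ otherwise. Both marginals converge, and Assumptions 1–3 hold.

For $\bar x=0$, the optimal trajectory is $e^{-t}x^0$ when $B=1$, since then $\Gamma\equiv1$ and $\beta\equiv0$. It is constantly $x^0$ when $B=0$. Hence $\bar x=0$ satisfies (6). The actual average, however, converges uniformly to $(e^{-t}-1)/4$.

Add a constant $s>0$ to the control of each agent with $B_i=1$. Its state shifts by $st$. Its cost (3), which is quadratic and was at its minimum, increases by $7s^2/6$. By (9), the change in the social cost per agent converges to
$$\frac7{12}s^2+\frac32\int_0^1\left[\Big(\frac{e^{-t}-1}4+\frac{st}2\Big)^2-\Big(\frac{e^{-t}-1}4\Big)^2\right]dt=\frac{17}{24}s^2-\frac{3s}8\int_0^1t(1-e^{-t})\,dt .$$
This is negative for small $s$, so $\liminf_N\varepsilon_N>0$.

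## V. Conclusion

When $L$ is positive semidefinite, the social cost per agent in the collective choice model is a decoupled cost plus a nonnegative square. Asymptotic social optimality therefore reduces to convergence of one population average to the fixed point, which holds under (2) and Assumptions 2 and 3. The reduction uses neither convexity nor smoothness of the final cost. The form of that cost matters only in constructing the best responses and proving that their average converges.
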